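\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Adv}{\mathsf{Adv}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\op}{op}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
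\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{remark}{Remark}

\begin{document}

\title[Membership inference for neural networks]{Precise limits of membership inference for finite-width multi-layer neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{gradient descent, likelihood ratio, membership inference, neural networks, state evolution}

\begin{abstract}
A membership inference attack decides whether a given record was used to train a model. The power of the best attack is known for empirical means. For neural networks, existing derivations postulate a law for the trained weights, and they disagree on whether the weights reveal more than the loss.

We determine the limiting ROC curve of the optimal attack on a multi-layer network trained for a fixed number of full-batch gradient steps. The features are Gaussian, the sample size $m$ is proportional to their dimension $n$, and the width $q$ is fixed. The attacker is computationally unbounded and knows the data distribution. The gradients need only carry a perturbation of size $e^{-o(n)}$. The result covers the last iterate, any set of checkpoints, and quantized or pruned weights.

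Two consequences follow. First, if $T$ gradients are released with vanishing noise, the Kullback--Leibler divergence between the limiting laws of a member and a non-member is exactly $nqT/(2m)$, for every non-degenerate architecture, loss, learning rate and label distribution. Second, the weights can reveal far more than the loss. For two-layer classifiers trained from a public initialization with $n\ll m\ll nq$, the weights identify members almost perfectly, whereas every attack based on the prediction at the target is close to random guessing.

The proof builds on the reduction of Han and Imaizumi, who analyze training by freezing the deeper layers. We freeze the whole trajectory at its realized value. This gives an exact density formula and a state evolution that holds in total variation.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Overview}
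Consider a feed-forward network of any depth, written as
\begin{align}\label{eq:net}
f_{W,V}(x)\equiv h(W^\top x;V),\qquad x\in\R^n.
\end{align}
Here $W\in\R^{n\times q}$ is the first layer, and $V\in\R^p$ collects the deeper layers and the biases. The training data are i.i.d.\ pairs from the multi-index model
\begin{align}\label{eq:model}
X_i\sim\N(0,I_n),\qquad Y_i\,|\,X_i\sim\mathsf K(\cdot\,|\,\mu_\ast^\top X_i),\qquad i\in[m],
\end{align}
where $\mu_\ast\in\R^{n\times k}$ and $\mathsf K$ is a Markov kernel from $\R^k$ to $\R$. The network is trained for $T$ gradient steps, and some function $\Obs$ of the trajectory is released.

In \emph{membership inference} \cite{Homer,Shokri,Yeom}, an attacker who knows the law \eqref{eq:model} receives $\Obs$ and a target $(x,y)$. Under $P^1$ the target is a uniformly chosen training pair. Under $P^0$ it is a fresh draw from \eqref{eq:model}. The optimal \emph{ROC curve} and the optimal \emph{advantage} are
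\begin{align}\label{eq:roc}
\beta_n(\alpha)\equiv\sup\{\E^1\psi:\E^0\psi\le\alpha\},\qquad \Adv_n\equiv\sup\{\E^1\psi-\E^0\psi\},
\end{align}
with suprema over all measurable tests $\psi(\Obs,x,y)\in[0,1]$. Such attacks are the usual tool for auditing the privacy of a model. Running an attack, however, only bounds \eqref{eq:roc} from below.

\medskip
\noindent\textbf{Question.} \emph{How powerful is the optimal attack on a neural network trained by gradient descent, and does it need the weights or only the loss at the target?}
\medskip

Three lines of theory bear on the Question.
\begin{enumerate}
\item[(T1)] For an empirical mean of $m$ vectors in $\R^n$, the optimal curve is asymptotically $\Phi(\Phi^{-1}(\alpha)+\sqrt{n/m})$ \cite{Sank}. See \cite{Azize} for a version with a fixed target, and \cite{Leemann,Michel} for adaptations to gradient updates.
\item[(T2)] For general models, \cite{Sabl} assumes that the trained weights follow a Gibbs law, and concludes that the loss at the target is all that an attacker needs. The later work \cite{Suri} assumes instead that the weights fluctuate stationarily in a quadratic well whose Hessian is unaffected by the target. It arrives at an attack that uses the weights.
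\item[(T3)] For least squares and ridge regression with Gaussian features, \cite{Tan} analyzes the optimal attacker who sees only the prediction at the target.
\end{enumerate}
These results leave the Question open, for the following reasons.
\begin{enumerate}
\item[(L1)] (\emph{Reuse of data}). After one step the weights depend on all the samples. Later gradients are therefore not means of independent terms, and the effect is of constant order when $m\asymp n$.
\item[(L2)] (\emph{Law of the weights}). The laws in (T2) rest on assumptions about where training ends, and neither work computes \eqref{eq:roc}. Experiments are mixed: \cite{Carlini} found no gain from gradient norms at low false positive rates, while \cite{Suri} reports gains from access to the weights.
\item[(L3)] (\emph{Linearity}). The analysis in (T3) relies on closed formulae for linear estimators, and it does not treat attackers who see the parameters.
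\end{enumerate}

We answer the Question in the \emph{finite-width proportional regime} of Han and Imaizumi \cite{HI}, where $m,n\to\infty$ with $\phi\equiv m/n$, $q$, $p$, $k$ and $T$ fixed.

\subsection{The limiting testing problem}
It is shown in \cite{HI} that the first-layer pre-activations at a test point are asymptotically Gaussian, while those at a training point are a non-linear function of a Gaussian vector. There the two laws are used to compute the generalization gap. We prove that telling these two laws apart is all that an attacker can do.

Suppose that vanilla gradient descent releases its last iterate $(W_T,V_T)$. Then Corollary \ref{cor:gd} gives
\begin{align}\label{eq:intro}
\beta_n\ \longrightarrow\ \text{the ROC curve of }(\mathsf z,\mathsf U_T,\mathsf y)\text{ against }(\mathsf z,\mathsf U_T+\delta_T,\mathsf y).
\end{align}
Here $(\mathsf z,\mathsf U_T)\in\R^{k+q}$ is Gaussian, $\mathsf y\sim\mathsf K(\cdot|\mathsf z)$, and $\delta_T$ is the Onsager correction of the state evolution. Theorem \ref{thm:roc} gives the corresponding limit for general row-wise optimizers and releases. In every case an optimal attack uses only the label and a bounded number of linear statistics of $x$.

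\subsection{An application: Half a nat per released number}
Suppose that all $T$ gradients are released, as they are to the server in federated learning, and that the gradient noise vanishes in the limit. The limiting laws $\nu_1$ of a member and $\nu_0$ of a non-member then satisfy
\begin{align}\label{eq:half}
\KL(\nu_1\,\|\,\nu_0)=\frac{nqT}{2m};
\end{align}
see Theorem \ref{thm:half}. Thus each released first-layer coordinate leaks half a nat, shared among the $m$ samples. The identity is exact at every aspect ratio, although the data are reused and the loss is non-convex. The depth, the loss and the optimizer affect the shape of the ROC curve but do not enter \eqref{eq:half}.

\subsection{A further implication: Weights versus loss}
Theorem \ref{thm:sep} treats two-layer classifiers trained from a public initialization. The advantage of an attacker who sees the weights moves from $0$ to $1$ as the \emph{number of parameters} $nq$ passes $m$. The advantage of an attacker who sees only the prediction at the target vanishes once $m$ is large compared with the \emph{input dimension} $n$, whatever the width. Hence for $n\ll m\ll nq$ the conclusion of \cite{Sabl} fails for gradient descent by the largest possible margin. In the same model, hiding the initialization removes the gap.

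\subsection{Proof techniques}
The key idea of \cite{HI} is that the deeper layers act on the first layer through finitely many averages. Once these are frozen at their limits, training becomes a row-separable iteration, whose state evolution determines the next value to freeze. The resulting theorem controls pseudo-Lipschitz averages, and so gives the power of particular attacks. It cannot bound \eqref{eq:roc} from above, because an attacker may use all $nq$ weights and their low-order digits.

We keep the alternating induction of \cite{HI}, but freeze \emph{all} layers at their \emph{realized} values. This is an exact identity (Lemma \ref{lem:density}). It shows that the joint density of the trajectory and the pre-activations is, with high probability, at most $e^{o(n)}$ times a product density given by state evolution. Exponential concentration then transfers from the product law to the true law, for arbitrary measurable tests. Unreleased parts of the trajectory are integrated out with two conditionally independent replicas.

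\subsection{Further related literature}

\subsubsection{Privacy}
Attacks that succeed against every sufficiently accurate mean estimator are given in \cite{DSSUV}. Upper bounds on the information in aggregated updates, linear in the number of rounds, appear in \cite{Elkordy}. The accuracy of private gradient descent in the proportional regime is computed in \cite{DTZ}. Differential privacy protects against an attacker who also knows the other $m-1$ records; we do not study that attacker. The attack in Theorem \ref{thm:sep}(1) uses the fact that a wide network moves along a linear combination of per-sample gradients. This fact also underlies the reconstruction attacks of \cite{Haim,Loo}.

\subsubsection{State evolution}
Rigorous state evolution goes back to the Gaussian conditioning of \cite{Bolt,BM}; see \cite{CCM} for gradient methods. Our orthonormal coordinates follow the orthogonalization in \cite{MW}, and a related parametrization appears in \cite{CCPV}. Comparing a disorder-averaged path law with a product law at exponential scale is the method of \cite{BAG} for spin glass dynamics.

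\subsection{Organization}
Section \ref{sec:prelim} defines the algorithms and releases. Section \ref{sec:meta} states the state evolution in total variation. Section \ref{sec:attack} identifies the optimal attack, and Section \ref{sec:sep} compares weights with losses. The proofs are in Sections \ref{sec:pf-meta}--\ref{sec:pf-rest}. Notation is collected in Appendix \ref{sec:notation}.

\section{Preliminaries: Training algorithms and releases}\label{sec:prelim}

For a loss $\ell$, define the pre-gradient maps
\[
\mathfrak S(u,y;V)\equiv\nabla_u\,\ell(h(u;V),y)\in\R^q,\qquad
\mathfrak T(u,y;V)\equiv\nabla_V\,\ell(h(u;V),y)\in\R^p.
\]
The general theory does not use that these maps are gradients, so they may be clipped.

Each coordinate $j\in[n]$ carries a \emph{seed} $s_j$. The seeds are i.i.d.\ copies of a finite-dimensional vector $\mathsf s$, independent of $X$. The $j$-th rows of $n^{1/2}\mu_\ast$ and $n^{1/2}W_0$ are $\mathsf m(s_j)$ and $\mathsf w_0(s_j)$, for fixed maps $\mathsf m,\mathsf w_0$. The vector $V_0$ is deterministic.

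\begin{definition}\label{def:alg}
Fix measurable maps $\mathsf w_1,\dots,\mathsf w_T$, rates $\eta_t'\ge0$ and a noise level $\kappa_n>0$. Put $A\equiv X/\sqrt n\in\R^{m\times n}$. For $t=0,\dots,T-1$, let $G_t\in\R^{m\times q}$ have rows $\mathfrak S(W_t^\top X_i,Y_i;V_t)$, and set
\begin{align*}
b_t&\equiv A^\top G_t+\kappa_nB_t, &
n^{1/2}W_{t+1;j}&\equiv\mathsf w_{t+1}(s_j,b_{0;j},\dots,b_{t;j}),\\
c_t&\equiv\frac1m\Big(\sum_{i\in[m]}\mathfrak T(W_t^\top X_i,Y_i;V_t)+n^{1/2}\kappa_nB_t'\Big), &
V_{t+1}&\equiv V_t-\eta_t'c_t.
\end{align*}
Here $B_t\in\R^{n\times q}$ and $B_t'\in\R^p$ have fresh i.i.d.\ $\N(0,1)$ entries. The \emph{transcript} is $\T\equiv(s,b_{<T},c_{<T})$.
\end{definition}

By \emph{vanilla gradient descent} we mean the case
\begin{align}\label{eq:gd}
\mathsf s=(\mathsf m,\mathsf w_0)\sim\N(0,I_{k+q}),\qquad \mathsf w_{t+1}=\mathsf w_t-\eta_t\phi^{-1}b_t,\qquad\eta_t>0.
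\end{align}
Up to the noise, this is gradient descent on $m^{-1}\sum_i\ell(f_{W,V}(X_i),Y_i)$. Other choices of $\mathsf w_t$ give momentum, weight decay, Adam or sign descent in the first layer.

\begin{definition}\label{def:release}
A \emph{release} is $\Obs\equiv\big(\{\mathsf r(s_j,b_{<T;j})\}_{j\in[n]},V_0,\dots,V_T\big)$, where $\mathsf r$ is a fixed measurable map into a Euclidean space such that $\mathsf m$ is a function of $\mathsf r$.
\end{definition}

The last condition says that the attacker knows $\mu_\ast$. The choice $\mathsf r=(\mathsf m,\mathsf w_T)$ releases the final first layer, and $\mathsf r=(\mathsf m,\mathsf w_0,\mathsf w_T)$ adds a public initialization. Composing $\mathsf w_T$ with a scalar map gives quantization or pruning. The \emph{full release} is $\mathsf r=\mathrm{id}$.

\section{Meta theory: State evolution in total variation}\label{sec:meta}

\subsection{Assumptions}

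\begin{assumption}\label{as:A}
The following hold.
\begin{enumerate}
\item[(A1)] $m,n\to\infty$ with $m/n=\phi$. The noise level satisfies $\kappa_n\to\kappa\in[0,\infty)$ and $\log(1/\kappa_n)=o(n)$. Nothing else in Section \ref{sec:prelim}, nor $\mathsf K$, depends on $n$.
\item[(A2)] The seed $\mathsf s$ is sub-gaussian. The maps $\mathsf m,\mathsf w_0,\dots,\mathsf w_T$ grow at most linearly, and $\E\,\mathsf m\mathsf m^\top=I_k$. A draw from $\mathsf K(\cdot|\mathsf z)$ with $\mathsf z\sim\N(0,I_k)$ is sub-gaussian.
\item[(A3)] $\mathfrak S,\mathfrak T$ are measurable in $(u,y)$ and continuous in $V$. Moreover $\nm{\mathfrak S}^2+\nm{\mathfrak T}\lesssim1+\nm u^2+y^2$, uniformly over bounded sets of $V$.
\item[(A4)] The matrices $C_1,\dots,C_T$ of Definition \ref{def:se} are positive definite.
\end{enumerate}
\end{assumption}

\begin{remark}
\begin{enumerate}
\item The noise may be as small as $e^{-n/\log n}$, far below floating point precision. The case $\kappa>0$ is the scaling of differentially private gradient descent.
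\item In this generality the noise cannot be removed. Take $\ell(f,y)=-yf$ and a network with an output bias. Let the labels have a non-atomic law on a bounded set that is linearly independent over $\mathbb Q$. The exact update of the bias reveals $\sum_iY_i$, and hence every training label.
\item (A3) holds at any depth for $C^1$ activations with bounded derivatives, with the squared or logistic loss. It also holds for two-layer ReLU networks without biases.
\item (A4) is automatic if $\kappa>0$. For $\kappa=0$ see Proposition \ref{prop:nondeg}.
\end{enumerate}
\end{remark}

\subsection{State evolution}
The recursion has two independent parts. The variables $\mathsf s,\mathsf b_t,\zeta_t,\mathsf e_t$ describe one coordinate $j\in[n]$. The variables $\xi_t,\mathsf y,\mathsf u_t,\mathsf g_t,\mathsf f_t$ describe one training sample. We write $\mathsf w_t$ also for $\mathsf w_t(\mathsf s,\mathsf b_{<t})$.

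\begin{definition}\label{def:se}
Let $\mathsf e_0\in\R^{d_0}$ be obtained by applying Gram--Schmidt in $L^2$ to the entries of $(\mathsf m,\mathsf w_0)$, discarding linearly dependent ones. Its first $k$ entries are $\mathsf m$. Let $\xi_0\sim\N(0,I_{d_0})$, let $\mathsf z$ be its first $k$ entries, and let $\mathsf y\,|\,\xi_0\sim\mathsf K(\cdot|\mathsf z)$. Put $\mathsf V_0\equiv V_0$. For $t=0,\dots,T-1$:
\begin{enumerate}
\item[(S1)] Write $\mathsf w_t=M_t\mathsf e_t$ with $M_t$ deterministic, and set
\[
\mathsf u_t\equiv M_t\xi_t,\qquad\mathsf g_t\equiv\mathfrak S(\mathsf u_t,\mathsf y;\mathsf V_t),\qquad\mathsf V_{t+1}\equiv\mathsf V_t-\eta_t'\,\E\,\mathfrak T(\mathsf u_t,\mathsf y;\mathsf V_t).
\]
\item[(S2)] Let $C_{t+1}\equiv\phi\,\E\,\mathsf g_{\le t}\mathsf g_{\le t}^\top+\kappa^2I=R_{t+1}R_{t+1}^\top$, with $R_{t+1}$ the lower triangular Cholesky factor. Let $\Lambda_t$ be the last $q\times q$ diagonal block of $R_{t+1}$, and put $\mathsf f_{\le t}\equiv R_{t+1}^{-1}\mathsf g_{\le t}$.
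\item[(S3)] With $\Gamma_t\equiv\phi\,\E\,\mathsf g_t\xi_t^\top$ and a fresh $\zeta_t\sim\N(0,I_q)$, set $\mathsf b_t\equiv\Gamma_t\mathsf e_t+\Lambda_t\zeta_t$.
\item[(S4)] Let $\mathsf e_{t+1}\equiv(\mathsf e_t,\zeta_t,\mathsf e_t')\in\R^{d_{t+1}}$, where the possibly empty vector $\mathsf e_t'$ continues Gram--Schmidt with the entries of $\mathsf w_{t+1}$. With fresh standard Gaussian vectors $\mathsf Z_t$ and $\xi_t'$ of the same dimensions as $\zeta_t$ and $\mathsf e_t'$, set
\[
\xi_{t+1}\equiv(\xi_t,\chi_t,\xi_t'),\qquad\chi_t\equiv\mathsf Z_t+\mathsf f_t.
\]
\end{enumerate}
Finally define $M_T,\mathsf u_T$ as in (S1), and abbreviate $(\mathsf e,\xi,d)\equiv(\mathsf e_T,\xi_T,d_T)$.
\end{definition}

The Cholesky factors are nested, so $\mathsf f_t$ is well defined. It is a fixed function of $(\xi_t,\mathsf y)$, and so is $\mathsf g_t$. Similarly $\mathsf e_t$ is a fixed function of $(\mathsf s,\mathsf b_{<t})$, through $\zeta_l=\Lambda_l^{-1}(\mathsf b_l-\Gamma_l\mathsf e_l)$.

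Let $\nu_1$ be the law of $(\xi,\mathsf y)$. Let $\nu_0$ be the law under which $\xi\sim\N(0,I_d)$ and $\mathsf y\,|\,\xi\sim\mathsf K(\cdot|\mathsf z)$. Multiplying the conditional densities in (S4) gives
\begin{align}\label{eq:L}
L(\xi,\mathsf y)\equiv\frac{\dd\nu_1}{\dd\nu_0}=\exp\Big\{\sum_{t<T}\Big(\mathsf f_t^\top\chi_t-\tfrac12\nm{\mathsf f_t}^2\Big)\Big\}.
\end{align}

The next proposition is proved in Section \ref{sec:pf-rest}.

\begin{proposition}\label{prop:nondeg}
Consider vanilla gradient descent under (A1)--(A3). Let each $\ell(\cdot,y)$ be non-negative, $C^1$, and non-constant on every interval.
\begin{enumerate}
\item (A4) holds if, for each $t<T$, the map $h(\cdot;\mathsf V_t)$ is $C^1$ and its gradients span $\R^q$.
\item For a fully connected network with at least two layers and real-analytic non-affine activations, this is the case for Lebesgue-almost every $V_0$, provided each $\eta_t'$ avoids a countable set determined by the earlier steps.
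\end{enumerate}
\end{proposition}

\subsection{The joint law of the transcript and the target}
Let $E_t\in\R^{n\times d_t}$ have rows $\mathsf e_t(s_j,b_{<t;j})$. Put $E\equiv E_T$, let $\Pi$ be the orthogonal projection onto its range, and let
\[
\xi(x)\equiv n^{-1/2}E^\top x\in\R^d.
\]
For $\#\in\{0,1\}$, define a law $\widetilde P^\#$ for $(\T,x,y)$ as follows. Draw $\T$ from its true law. Independently draw $(\xi,y)\sim\nu_\#$ and $\tilde x\sim\N(0,I_n)$, and set
\begin{align}\label{eq:kernel}
x\equiv n^{1/2}E(E^\top E)^{-1}\xi+\Pi^\perp\tilde x,
\end{align}
so that $\xi(x)=\xi$. If $E^\top E$ is singular, set $x\equiv\tilde x$.

\begin{theorem}\label{thm:tv}
Suppose Assumption \ref{as:A} holds. Then $E^\top E/n\to I_d$ in probability, and as laws of $(\T,x,y)$,
\[
\TV(P^0,\widetilde P^0)+\TV(P^1,\widetilde P^1)\to0.
\]
\end{theorem}

Thus, even given the entire transcript, a member differs from a fresh sample only along $d$ directions. The proof is in Section \ref{sec:pf-meta}.

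\section{Characterization of the optimal attack}\label{sec:attack}

\subsection{The limiting ROC curve}
For a release $\mathsf r$, let
\[
\bar{\mathsf e}\equiv\E[\mathsf e\,|\,\mathsf r(\mathsf s,\mathsf b_{<T})],\qquad\Delta\equiv\E(\mathsf e-\bar{\mathsf e})(\mathsf e-\bar{\mathsf e})^\top.
\]
Let $\bar E\in\R^{n\times d}$ be obtained by applying the function $\bar{\mathsf e}$ to each released row. The attacker can compute $\bar\xi(x)\equiv n^{-1/2}\bar E^\top x$.

Let $\bar\nu_0$ be the law of $(\bar\xi,\mathsf y)$, where $\bar\xi\sim\N(0,I_d-\Delta)$ and $\mathsf y$ is drawn from $\mathsf K$ given the first $k$ entries of $\bar\xi$. With $\mathsf N\sim\N(0,I_d)$, put
\begin{align}\label{eq:Lbar}
\bar L(\bar\xi,y)\equiv\E\,L(\bar\xi+\Delta^{1/2}\mathsf N,y),\qquad\dd\bar\nu_1\equiv\bar L\,\dd\bar\nu_0.
\end{align}
The first $k$ rows of $\Delta$ vanish, so $(\bar\xi+\Delta^{1/2}\mathsf N,\mathsf y)\sim\nu_0$. Hence $\bar\nu_1$ is a probability measure. By the Neyman--Pearson lemma, the ROC curve of $\bar\nu_0$ against $\bar\nu_1$ is
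\[
\beta(\alpha)\equiv\min_{c\ge0}\Big\{c\alpha+\int(\bar L-c)_+\,\dd\bar\nu_0\Big\}.
\]

\begin{theorem}\label{thm:roc}
Suppose Assumption \ref{as:A} holds. For every release and every $\alpha\in(0,1)$,
\[
\beta_n(\alpha)\to\beta(\alpha),\qquad\Adv_n\to\TV(\bar\nu_0,\bar\nu_1).
\]
Moreover, under $P^\#$ the law of $(\bar\xi(x),y)$ converges to $\bar\nu_\#$ in total variation. In particular, thresholding $\bar L(\bar\xi(x),y)$, with randomization at ties, is an asymptotically optimal attack.
\end{theorem}

This attack does not read $V_1,\dots,V_T$. Hiding the trained deeper layers therefore does not change the limit.

\begin{corollary}\label{cor:gd}
Under Assumption \ref{as:A}, let vanilla gradient descent release the checkpoints $(W_t,V_t)_{t\in S}$, where $S\subset\{0,\dots,T\}$. Then $\beta_n$ and $\Adv_n$ converge to the ROC curve and the total variation distance between the laws of $(\mathsf z,(M_t\xi_t)_{t\in S},\mathsf y)$ under $\nu_0$ and $\nu_1$. An asymptotically optimal attack depends only on $(\mu_\ast^\top x,(W_t^\top x)_{t\in S},y)$.
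\end{corollary}

The case $S=\{T\}$ is \eqref{eq:intro}, where $\delta_T$ is the contribution of the shifts $\mathsf f_t$ to $M_T\xi$.

\subsection{Half a nat per released number}

\begin{theorem}\label{thm:half}
Suppose Assumption \ref{as:A} holds. For the full release, the limiting laws are $\nu_0,\nu_1$, and
\[
\KL(\nu_1\,\|\,\nu_0)=\frac{qT-\kappa^2\tr(C_T^{-1})}{2\phi}.
\]
For every release, $\lim_n\Adv_n\le\frac12\sqrt{qT/\phi}$.
\end{theorem}

For $\kappa=0$ this is \eqref{eq:half}. As an example take $T=1$ and $\kappa=0$. Given $(\xi_0,\mathsf y)$, the attacker faces a Gaussian shift of squared length
\[
\nm{\mathsf f_0}^2=\phi^{-1}\mathsf g_0^\top(\E\,\mathsf g_0\mathsf g_0^\top)^{-1}\mathsf g_0.
\]
This is the analogue of the Mahalanobis score of \cite{Azize}. For $q=1$ and $\mathfrak S\equiv1$ the release is an empirical mean, and we recover the curve in (T1).

\section{A further implication: Weights versus loss}\label{sec:sep}

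\begin{assumption}\label{as:B}
Run vanilla gradient descent under (A1), with $\kappa=0$, $\phi\ge1$, $T\ge1$ and $\eta_t=\eta\in(0,1]$. The labels lie in $\{\pm1\}$, and $\ell(f,y)=\log(1+e^{-yf})$. The width $q$ is even, and
\[
h(u)=\sum_{j\in[q]}a_j\sigma(u_j),\qquad a_j=(-1)^jq^{-1/2},
\]
with the second layer not trained. The activation $\sigma\in C^2$ is non-affine and satisfies $|\sigma'|\vee|\sigma''|\le1$ and $\bar\sigma\equiv\E\,\sigma'(\N(0,1))\ne0$.
\end{assumption}

Examples are the tanh, sigmoid and softplus activations. Assumption \ref{as:B} implies Assumption \ref{as:A}; (A4) is checked in Section \ref{sec:pf-rest}. We compare three attackers, who all know $\mu_\ast$ and $(x,y)$:
\begin{itemize}
\item the \emph{white-box} attacker sees $W_0$ and $W_T$;
\item the \emph{black-box} attacker sees $W_0$ and the prediction $h(W_T^\top x)$;
\item the \emph{secret-initialization} attacker sees only $W_T$.
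\end{itemize}
The second class contains every attack based on the loss or confidence at the target, with any number of shadow models. It does not include queries at other inputs. Write $\Adv^{\rm wb}$, $\Adv^{\rm bb}$ and $\Adv^{\rm sec}$ for the $\limsup_n$ of the three optimal advantages, as functions of $(q,\phi)$.

\begin{theorem}\label{thm:sep}
Suppose Assumption \ref{as:B} holds, with $T,\eta,\sigma,\mathsf K$ fixed.
\begin{enumerate}
\item $\Adv^{\rm wb}\to0$ if $q/\phi\to0$, and $\Adv^{\rm wb}\to1$ if $q/\phi\to\infty$.
\item $\sup_q\Adv^{\rm bb}\to0$ as $\phi\to\infty$.
\item $\sup_q\Adv^{\rm sec}\to0$ as $\phi\to\infty$.
\end{enumerate}
\end{theorem}

For $1\ll\phi\ll q$, every loss-based audit therefore reports almost no leakage, while the weights and the initialization together identify members almost perfectly.

\section{Proofs for Section \ref{sec:meta}}\label{sec:pf-meta}

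\subsection{The reference law}
For sequences of probability measures, write $P_n\lhd Q_n$ if $P_n(\mathcal A_n)\to0$ for all events $\mathcal A_n$ with $\limsup_nn^{-1}\log Q_n(\mathcal A_n)<0$. This relation passes to marginals. It holds if, on a set of $P_n$-probability tending to one, $P_n$ has a density with respect to $Q_n$ whose logarithm is at most $o_{P}(n)$ under $P_n$.

Let $\Xi_t\equiv AE_t\in\R^{m\times d_t}$. Its first $k$ columns are $X\mu_\ast$, with rows $z_i$. For $r\in\{t,t+1\}$ with $r\le T$, let $P_{t,r}$ be the true law of $(s,b_{<r},c_{<r},\Xi_t,Y)$. Let $Q_{t,r}$ be the law under which the following three groups are independent:
\begin{itemize}
\item the rows $(s_j,b_{<r;j})$ are i.i.d.\ copies of $(\mathsf s,\mathsf b_{<r})$;
\item the rows $(\Xi_{t;i},Y_i)$ are i.i.d.\ copies of $(\xi_t,\mathsf y)$;
\item $c_{<r}$ is standard Gaussian.
\end{itemize}
We use two facts repeatedly.

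First, all variables in Definition \ref{def:se} are sub-gaussian, by (A2), (A3) and induction. Bernstein's inequality therefore gives the following.
\begin{equation}\label{eq:transfer}
\parbox{0.84\textwidth}{If $P_{t,r}\lhd Q_{t,r}$, then the average of a fixed function of at most quadratic growth, over either group of rows, converges in probability under $P_{t,r}$ to its state evolution mean.}
\end{equation}

Second, given $s$, the pair $(b,c)$ has a Lebesgue density under the true law, since $\kappa_n>0$. Under $Q_{t,r}$ it has an everywhere positive density, by (A4). So the true law of the transcript is absolutely continuous with respect to the reference law. In particular $n^{1/2}W_t=E_tM_t^\top$ for almost every transcript. By (S3) and (S4), the columns of $b_{<t}$ are also fixed linear combinations of the columns of $E_t$.

\subsection{Freezing the trajectory}
In this subsection and the next, $t$ and $r\in\{t,t+1\}$ are given. We let $\Pi$ project onto the range of $E_t$, and write
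\[
\hat Q\equiv\frac{E_t^\top E_t}n,\qquad b\equiv b_{<r}\in\R^{n\times qr},\qquad G\equiv G_{<r}\in\R^{m\times qr},\qquad\hat C\equiv\frac{G^\top G}n+\kappa_n^2I.
\]

\begin{lemma}\label{lem:density}
Condition on $s$. On the set where $\hat Q$ is invertible, $P_{t,r}$ has the density
\begin{align}\label{eq:p}
\mathfrak p=\mathfrak p'\cdot\prod_{i\in[m]}\gamma_{\hat Q}(\Xi_{t;i})\cdot
\frac{\exp\big\{-\frac12\tr(\Pi^\perp b\,\hat C^{-1}b^\top)-\frac1{2\kappa_n^2}\nm{\Pi(b-A^\top G)}^2\big\}}{(2\pi)^{nqr/2}\,\kappa_n^{d_tqr}\,(\det\hat C)^{(n-d_t)/2}}
\end{align}
with respect to $\dd b\,\dd c\,\dd\Xi_t\prod_i\mathsf K(\dd Y_i|z_i)$. Here $\mathfrak p'\le(m/\kappa_n)^{pr}$, and $\Pi A^\top$ stands for $n^{-1}E_t\hat Q^{-1}\Xi_t^\top$.
\end{lemma}

\begin{proof}
Let $\tau=(b,c_{<r})$. Given $(A,Y)$, the successive gradients are conditionally Gaussian. So $\tau$ has the density
\begin{align}\label{eq:freeze}
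\pi(\tau\,|\,A,Y)=\mathfrak p'\cdot(2\pi\kappa_n^2)^{-nqr/2}\exp\big\{-\nm{b-A^\top G}^2/(2\kappa_n^2)\big\}.
\end{align}
Here $\mathfrak p'$ is the product of the Gaussian densities of the $c_l$, and both $\mathfrak p'$ and $G$ are evaluated at the weights determined by $\tau$. By Fubini's theorem, for any $\psi\ge0$,
\[
\E\,\psi(\tau,\Xi_t,Y)=\int\E_{A,Y}\big[\pi(\tau\,|\,A,Y)\,\psi(\tau,AE_t(\tau),Y)\big]\,\dd\tau.
\]
In the inner expectation all weights are deterministic, and $(A,Y)$ has its original law. Hence $\Xi_t=AE_t(\tau)$ has i.i.d.\ $\N(0,\hat Q)$ rows, and $A\Pi^\perp$ is independent of $(\Xi_t,Y)$. Since $XW_l=\Xi_lM_l^\top$ for $l\le t$, both $G$ and $\mathfrak p'$ are functions of $(\tau,\Xi_t,Y)$.

Split the exponent in \eqref{eq:freeze} along $\Pi$ and $\Pi^\perp$. Only the second part involves $A\Pi^\perp$. Integrating it out gives the density of $\Pi^\perp(A^\top G+\kappa_nB_{<r})$ at $\Pi^\perp b$, with $G$ fixed. In an orthonormal basis this matrix has $n-d_t$ i.i.d.\ $\N(0,\hat C)$ rows. This proves \eqref{eq:p}.
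\end{proof}

Let $\Z_l\in\R^{n\times q}$ have rows $\zeta_l(s_j,b_{\le l;j})$, and let $\bar G_l\in\R^{m\times q}$ have rows $\mathsf g_l(\Xi_{l;i},Y_i)$. Thus $\bar G_l$ is $G_l$ with $V_l$ frozen at $\mathsf V_l$. Put $F\equiv\bar G_{<t}R_t^{-\top}$. The columns of $\Xi_t$ that correspond to $\chi_{<t}$ are $A\Z_{<t}$. By (S3) and (S4), the density of $Q_{t,r}$ with respect to the same measure is
\begin{align}\label{eq:q}
\mathfrak q=\gamma_I(c_{<r})\cdot\prod_{i\in[m]}\gamma_I(\Xi_{t;i})\cdot
\frac{\exp\big\{\ip F{A\Z_{<t}}-\frac12\nm F^2-\frac12\nm{\Z_{<r}}^2\big\}}{(2\pi)^{nqr/2}(\det C_r)^{n/2}}.
\end{align}

\subsection{The alternating induction}

\begin{proposition}\label{prop:dom}
Under Assumption \ref{as:A}, $E_T^\top E_T/n\to I_d$ in probability and $P_{T,T}\lhd Q_{T,T}$.
\end{proposition}

\begin{proof}
All limits are in probability under the true law. Consider the following two statements.
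\begin{enumerate}
\item[$(\mathrm E_t)$] $E_t^\top E_t/n\to I$.
\item[$(\mathrm G_t)$] $n^{-1}G_{<t}^\top G_{<t}+\kappa_n^2I\to C_t$, and for all $l<t$,
\[
V_{l+1}\to\mathsf V_{l+1},\quad c_l=O_P(1),\quad\nm{G_l-\bar G_l}^2=o_P(n),\quad n^{-1}G_l^\top\Xi_l\to\Gamma_l.
\]
\end{enumerate}
The statement $(\mathrm E_0)$ is the law of large numbers, and $(\mathrm G_0)$ is empty.

\smallskip
\noindent(\textbf{Step 1}). We show that $(\mathrm E_t)$ and $(\mathrm G_r)$ imply $P_{t,r}\lhd Q_{t,r}$.

Since $\nm A_{\op}=O_P(1)$, we have $\nm{\Xi_t}^2=O_P(n)$. Also $\hat Q\to I$, $\hat C\to C_r$, $c_{<r}=O_P(1)$ and $|\log\kappa_n|=o(n)$. At the realized point, $b-A^\top G=\kappa_nB_{<r}$. Comparing \eqref{eq:p} with \eqref{eq:q}, and using $\nm{\Pi B_{<r}}\ge\nm{\Pi B_{<t}}$, we get
\[
\log(\mathfrak p/\mathfrak q)\le I_1+I_2+o_P(n),
\]
where
\begin{align*}
I_1&\equiv\tfrac12\nm{\Z_{<t}}^2+\tfrac12\nm F^2-\ip F{A\Z_{<t}}-\tfrac12\nm{\Pi B_{<t}}^2,\\
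I_2&\equiv\tfrac12\nm{\Z_t}^2\mathbf 1_{r=t+1}-\tfrac12\tr(\Pi^\perp b\,\hat C^{-1}b^\top).
\end{align*}

Consider $I_1$, and put $J\equiv\Z_{<t}R_t^{-1}$, so that $\Pi J=J$. By $(\mathrm E_t)$ and $(\mathrm G_t)$,
\[
\frac{\nm{\Z_{<t}}^2}n\to qt,\qquad\frac{\nm J^2}n\to\tr C_t^{-1},\qquad\frac{\nm F^2}n\to\tr\big(C_t^{-1}(C_t-\kappa^2I)\big)=qt-\kappa^2\tr C_t^{-1}.
\]
Replacing $\bar G_{<t}$ by $G_{<t}$ gives
\[
\ip F{A\Z_{<t}}=\ip{A^\top G_{<t}}J+o_P(n)=\ip{b_{<t}}J-\kappa_n\ip{\Pi B_{<t}}J+o_P(n).
\]
By $(\mathrm E_t)$, $n^{-1}\ip{b_{<t}}J\to\tr(R_t^{-1}\E\,\mathsf b_{<t}\zeta_{<t}^\top)$. By (S3), $\E\,\mathsf b_{<t}\zeta_{<t}^\top$ is block lower triangular with the same diagonal blocks $\Lambda_l$ as $R_t$. So this trace equals $qt$. The multiples of $nqt$ in $I_1$ cancel, and
\[
I_1=-\tfrac12\nm{\Pi B_{<t}-\kappa_nJ}^2+o_P(n)\le o_P(n).
\]

Consider $I_2$. Since $\Pi^\perp b_{<t}=0$, we have $I_2=0$ when $r=t$. Let $r=t+1$. Then $\Z_t\Lambda_t^\top=b_t-E_t\Gamma_t^\top$, so $\nm{\Z_t}^2=O_P(n)$ and $\Pi^\perp b_t=\Pi^\perp\Z_t\Lambda_t^\top$. The last diagonal block of $\hat C^{-1}$ tends to $(\Lambda_t\Lambda_t^\top)^{-1}$. Hence $I_2=\frac12\nm{\Pi\Z_t}^2+o_P(n)$. As $B_t$ is independent of $E_t$,
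\[
n^{-1}E_t^\top\Z_t\Lambda_t^\top=n^{-1}\Xi_t^\top G_t+n^{-1}\kappa_nE_t^\top B_t-\hat Q\,\Gamma_t^\top\to0.
\]
So $\nm{\Pi\Z_t}^2=o_P(n)$, which completes Step 1.

\smallskip
\noindent(\textbf{Step 2}). We show that $(\mathrm G_t)$ and $P_{t,t}\lhd Q_{t,t}$ imply $(\mathrm G_{t+1})$. For $\varepsilon>0$ let
\begin{align*}
\mathsf o_\varepsilon(u,y)\equiv\sup_{\nm{V-\mathsf V_t}\le\varepsilon}\Big\{&\nm{\mathfrak S(u,y;V)-\mathfrak S(u,y;\mathsf V_t)}^2+\nm{\mathfrak T(u,y;V)-\mathfrak T(u,y;\mathsf V_t)}\Big\}.
\end{align*}
By (A3) and \eqref{eq:transfer}, $m^{-1}\sum_i\mathsf o_\varepsilon(M_t\Xi_{t;i},Y_i)\to\E\,\mathsf o_\varepsilon(\mathsf u_t,\mathsf y)$. The limit tends to $0$ with $\varepsilon$, by dominated convergence. Since $V_t\to\mathsf V_t$, we get $\nm{G_t-\bar G_t}^2=o_P(n)$, and $V_t$ can be replaced by $\mathsf V_t$ in $c_t$ at a cost $o_P(1)$. Now \eqref{eq:transfer} gives $c_t\to\E\,\mathfrak T(\mathsf u_t,\mathsf y;\mathsf V_t)$, and it gives the limits of $n^{-1}\bar G_{\le t}^\top\bar G_{\le t}$ and $n^{-1}\bar G_t^\top\Xi_t$. This proves $(\mathrm G_{t+1})$.

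\smallskip
\noindent(\textbf{Step 3}). Assume $(\mathrm E_t)$ and $(\mathrm G_t)$ for some $t<T$. Step 1 gives $P_{t,t}\lhd Q_{t,t}$, and Step 2 gives $(\mathrm G_{t+1})$. Step 1 then gives $P_{t,t+1}\lhd Q_{t,t+1}$, and \eqref{eq:transfer} gives $(\mathrm E_{t+1})$. By induction $(\mathrm E_T)$ and $(\mathrm G_T)$ hold. A last application of Step 1 finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tv}}
Take $t=r=T$ and work on the event that $\hat Q$ is invertible. Under $P^0$ and given $\T$, the target has the form \eqref{eq:kernel} with $\xi\sim\N(0,\hat Q)$, and $y$ is drawn from $\mathsf K$ given the first $k$ entries of $\xi$. Since $\hat Q\to I_d$, we get $\TV(P^0,\widetilde P^0)\to0$.

Now let $\iota$ be uniform on $[m]$, and let $\psi_n(\T,\xi,y)\in[0,1]$ be any sequence of measurable functions. Under $Q_{T,T}$ the rows $(\Xi_{T;i},Y_i)$ are i.i.d.\ with law $\nu_1$, independently of $\T$. By Hoeffding's inequality and Proposition \ref{prop:dom},
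\[
\frac1m\sum_{i\in[m]}\psi_n(\T,\Xi_{T;i},Y_i)-\int\psi_n(\T,\cdot)\,\dd\nu_1\to0
\]
in probability under the true law. Take expectations. As $\psi_n$ was arbitrary,
\begin{align}\label{eq:row}
\TV\big(\mathcal L(\T,\Xi_{T;\iota},Y_\iota),\,\mathcal L(\T)\otimes\nu_1\big)\to0.
\end{align}

We have $\Pi X_\iota=n^{1/2}E(E^\top E)^{-1}\Xi_{T;\iota}$, so it remains to treat $\Pi^\perp X_\iota$. Recall that $\Pi^\perp b=0$. By \eqref{eq:freeze}, the conditional law of $X\Pi^\perp$ given $(\T,\Xi_T,Y)$ is its standard Gaussian law reweighted by $\exp\{-\nm{\Pi^\perp X^\top G}^2/(2n\kappa_n^2)\}$. In an orthonormal basis, its $n-d$ columns are therefore i.i.d.\ centered Gaussian with covariance
\[
\big(I_m+GG^\top/(n\kappa_n^2)\big)^{-1}=I_m-n^{-1}G\hat C^{-1}G^\top.
\]
Let $\lambda_i$ be the $i$-th diagonal entry of $n^{-1}G\hat C^{-1}G^\top$. Then $\lambda_i\ge0$, $\sum_i\lambda_i\le qT$, and conditionally $\Pi^\perp X_i\sim\N(0,(1-\lambda_i)\Pi^\perp)$.

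For $\lambda_i\le1/2$, the divergence of this law from $\N(0,\Pi^\perp)$ is at most $n\lambda_i^2/2$. By Pinsker's inequality the total variation distance is at most $\sqrt n\,\lambda_i$. The same bound is trivial for $\lambda_i>1/2$ and $n\ge4$. Its average over $i$ is at most $\sqrt n\,qT/m\to0$. Together with \eqref{eq:row}, this gives $\TV(P^1,\widetilde P^1)\to0$.\qed

\section{Proofs for Section \ref{sec:attack}}

\subsection{Proof of Theorem \ref{thm:roc}}
Fix $\varepsilon>0$ and a bounded continuous $L'$ with $\nm{L-L'}_{L^1(\nu_0)}\le\varepsilon$. Define $\bar L'$ from $L'$ as in \eqref{eq:Lbar}. It is bounded and continuous, and $\nm{\bar L-\bar L'}_{L^1(\bar\nu_0)}\le\varepsilon$.

Where $E^\top E$ is invertible, $\dd\widetilde P^1=L(\xi(x),y)\,\dd\widetilde P^0$. So Theorem \ref{thm:tv} gives, uniformly over tests $\psi$,
\begin{align}\label{eq:approx}
\big|\E^1\psi-\E^0[\psi\,L'(\xi(x),y)]\big|\le\varepsilon+o(1).
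\end{align}

\noindent(\textbf{Step 1}). Let $\T^1,\T^2$ be conditionally independent copies of $\T$ given $\Obs$, with associated matrices $E^1,E^2$. We show that, in probability,
\begin{align}\label{eq:gram}
\frac1n\big[\bar E,\,E^1-\bar E,\,E^2-\bar E\big]^\top\big[\bar E,\,E^1-\bar E,\,E^2-\bar E\big]\to\mathrm{diag}(I_d-\Delta,\Delta,\Delta).
\end{align}
Let $P$ and $Q$ be the true and reference laws of $\T$. Let $\mathcal D\equiv\dd P/\dd Q$ and $\bar{\mathcal D}\equiv\E_Q[\mathcal D|\Obs]$. Let $P^{(2)},Q^{(2)}$ be the laws of the pair of replicas built from $P$ and from $Q$. Then
\[
\frac{\dd P^{(2)}}{\dd Q^{(2)}}=\frac{\mathcal D(\T^1)\,\mathcal D(\T^2)}{\bar{\mathcal D}(\Obs)}.
\]
For any $c>0$, Markov's inequality gives $Q(\mathcal D>e^{cn})\le e^{-cn}$, so $P(\mathcal D>e^{cn})\to0$ by Proposition \ref{prop:dom}. Also $P(\bar{\mathcal D}<e^{-cn})\le e^{-cn}$. Hence $P^{(2)}\lhd Q^{(2)}$.

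Under $Q^{(2)}$ the rows of $[\bar E,E^1-\bar E,E^2-\bar E]$ are i.i.d.\ and sub-gaussian. Their second moment matrix is the right side of \eqref{eq:gram}. Bernstein's inequality proves the claim.

\smallskip
\noindent(\textbf{Step 2}). We show that
\begin{align}\label{eq:cond}
\E^0\Big(\E^0[L'(\xi(x),y)\,|\,\Obs,x,y]-\bar L'(\bar\xi(x),y)\Big)^2\to0.
\end{align}
Under $P^0$ the target depends on $\T$ only through $\mu_\ast$, which is a function of $\Obs$. So $\T$ and $(x,y)$ are conditionally independent given $\Obs$. With $\xi^a(x)\equiv n^{-1/2}(E^a)^\top x$, the left side of \eqref{eq:cond} therefore equals
\[
\E\prod_{a=1,2}\Big(L'(\xi^a(x),y)-\bar L'(\bar\xi(x),y)\Big).
\]
Given the replicas, $(\bar\xi,\xi^1-\bar\xi,\xi^2-\bar\xi)(x)$ is centered Gaussian with the covariance on the left of \eqref{eq:gram}. The density of its first $k$ entries $z=\mu_\ast^\top x$ converges in $L^1$ to $\gamma_{I_k}$. Given $z$, its other entries are independent of $y$, and their Gaussian law converges weakly. Hence the expectation tends to
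\[
\E\prod_{a=1,2}\Big(L'(\bar\xi+\Delta^{1/2}\mathsf N^a,\mathsf y)-\bar L'(\bar\xi,\mathsf y)\Big),
\]
where $(\bar\xi,\mathsf y)\sim\bar\nu_0$ and $\mathsf N^1,\mathsf N^2\sim\N(0,I_d)$ are independent. This vanishes by the definition of $\bar L'$.

\smallskip
\noindent(\textbf{Step 3}). By \eqref{eq:approx} and \eqref{eq:cond}, uniformly over tests $\psi(\Obs,x,y)$,
\begin{align}\label{eq:approx2}
\big|\E^1\psi-\E^0[\psi\,\bar L'(\bar\xi(x),y)]\big|\le\varepsilon+o(1).
\end{align}
The rows of $\bar E$ lie in the range of $I_d-\Delta$ almost surely under $Q$, and so under $P$. The covariance $\bar E^\top\bar E/n$ is thus supported on that range, where its limit is non-singular. Hence under $P^0$ the law of $(\bar\xi(x),y)$ tends to $\bar\nu_0$ in total variation. By \eqref{eq:approx2} with $\varepsilon\downarrow0$, under $P^1$ it tends to $\bar\nu_1$.

Using the Neyman--Pearson tests for $(\bar\nu_0,\bar\nu_1)$ at levels $\alpha'\uparrow\alpha$, and the continuity of the concave function $\beta$ on $(0,1)$, we get $\liminf\beta_n(\alpha)\ge\beta(\alpha)$. Likewise $\liminf\Adv_n\ge\TV(\bar\nu_0,\bar\nu_1)$.

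Conversely, for every $c\ge0$ and every test, \eqref{eq:approx2} gives
\[
\E^1\psi-c\,\E^0\psi\le\E^0\big(\bar L'(\bar\xi(x),y)-c\big)_++\varepsilon+o(1)\le\int(\bar L-c)_+\,\dd\bar\nu_0+2\varepsilon+o(1).
\]
Optimizing over $c$ bounds $\beta_n(\alpha)$, and taking $c=1$ bounds $\Adv_n$.\qed

\subsection{Proof of Corollary \ref{cor:gd}}
Under \eqref{eq:gd} the blocks $\mathsf e_t'$ are empty, and $\mathsf e=(\mathsf s,\zeta_{<T})$ is standard Gaussian. The release is $\mathsf r=(\mathsf m,(\mathsf w_t)_{t\in S})=M\mathsf e$ for a deterministic matrix $M$. So $I_d-\Delta$ is the orthogonal projection onto the row space of $M$, and $\bar{\mathsf e}=(I_d-\Delta)\mathsf e$. It follows that $\bar L$ is the conditional expectation of $L$ given $(M\xi,\mathsf y)$ under $\nu_0$. Finally $M\bar\xi(x)=(\mu_\ast^\top x,(W_t^\top x)_{t\in S})$. Apply Theorem \ref{thm:roc}, recalling that its attack does not read the deeper layers.\qed

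\subsection{Proof of Theorem \ref{thm:half}}
For the full release $\Delta=0$, so $\bar\nu_\#=\nu_\#$. Under $\nu_1$ we have $\chi_t=\mathsf Z_t+\mathsf f_t$, with $\mathsf Z_t$ centered and independent of $\mathsf f_t$. By \eqref{eq:L} and (S2),
\[
\KL(\nu_1\|\nu_0)=\tfrac12\E\nm{\mathsf f_{<T}}^2=\tfrac12\tr\big(C_T^{-1}\E\,\mathsf g_{<T}\mathsf g_{<T}^\top\big)=\frac{\tr\big(C_T^{-1}(C_T-\kappa^2I)\big)}{2\phi}.
\]
Every release is a function of the full release. The last claim follows from Pinsker's inequality.\qed

\section{Proofs for Section \ref{sec:sep}}

In this section $K$ denotes constants depending only on $(T,\eta,\sigma)$.

\subsection{Width-free estimates for the state evolution}
Here $\xi_0=(\mathsf z,\mathsf u_0)$, and $\mathsf u_0$, $(\mathsf z,\mathsf y)$ and $\mathsf Z\equiv\mathsf Z_{<T}$ are independent. Split $M_t=[D_t,N_t]$ according to $\xi_t=(\xi_0,\chi_{<t})$, and let $\Theta_t$ be the $\mathsf u_0$-block of $D_t$. Put $\omega\equiv R_T\mathsf Z$, and define $q\times q$ blocks $\rho_{t,s}$ by $N_tR_t^{-1}=-\eta\phi^{-1}[\rho_{t,s}]_{s<t}$. Then
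\begin{align}\label{eq:resp}
\begin{gathered}
\mathsf u_t=\mathsf U_t+\delta_t,\qquad\mathsf U_t\equiv D_t\xi_0+N_t\mathsf Z_{<t}=D_t\xi_0-\frac\eta\phi\sum_{s<t}\rho_{t,s}\omega_s,\\
\delta_t\equiv N_t\mathsf f_{<t}=-\frac\eta\phi\sum_{s<t}\rho_{t,s}\mathsf g_s.
\end{gathered}
\end{align}
This is the form of state evolution used in \cite{HI}. The laws of $(\xi_0,M_T\xi,\mathsf y)$ under $\nu_0$ and $\nu_1$ are those of $(\xi_0,\mathsf U_T,\mathsf y)$ and $(\xi_0,\mathsf u_T,\mathsf y)$.

Let $\ell_t',\ell_t''$ be the derivatives of $\ell(\cdot,\mathsf y)$ at $h(\mathsf u_t)$. Then $\mathsf g_t=\ell_t'\nabla h(\mathsf u_t)$, and its Jacobian in $\mathsf u_t$ is
\[
H_t=\ell_t''\,\nabla h(\mathsf u_t)\nabla h(\mathsf u_t)^\top+\ell_t'\,\mathrm{diag}\big(a_j\sigma''(\mathsf u_{t,j})\big).
\]
In particular $\nm{\mathsf g_t}\le1$ and $\nm{H_t}\le2$.

Since $\kappa=0$, the matrix $[\phi\,\E\,\mathsf g_t\mathsf f_{<t}^\top,\Lambda_t]$ is the last block row of $R_{t+1}$. Gaussian integration by parts gives $\E\,\mathsf g_t\mathsf Z_{<t}^\top=\E[\partial\mathsf g_t/\partial\omega_{<t}]R_t$. So the coefficient of $\zeta_{\le t}$ in $\mathsf b_t$ is $[\phi\,\E\,\partial\mathsf g_t/\partial\omega_{<t},\,I_q]R_{t+1}$. Substituting in \eqref{eq:gd}, we obtain for $s<t$
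\begin{align}\label{eq:rec}
\begin{gathered}
\rho_{t+1,t}=I_q,\qquad\rho_{t+1,s}=\rho_{t,s}+\phi\,\E\Big[H_t\frac{\partial\mathsf u_t}{\partial\omega_s}\Big],\\
D_{t+1}=D_t-\eta\,\E\,\mathsf g_t\xi_0^\top,\qquad\Theta_{t+1}=\Theta_t-\eta\,\E\Big[H_t\frac{\partial\mathsf u_t}{\partial\mathsf u_0}\Big].
\end{gathered}
\end{align}
Any derivative of $\delta_t$ satisfies
\begin{align}\label{eq:ddelta}
\partial\delta_t=-\frac\eta\phi\sum_{s<t}\rho_{t,s}H_s\,(\partial\mathsf U_s+\partial\delta_s).
\end{align}
Induction on $t$ in \eqref{eq:resp}--\eqref{eq:ddelta} now gives the deterministic bounds
\begin{align}\label{eq:b1}
\nm{\rho_{t,s}-I_q}+\nm{\Theta_t-I_q}\le K,\qquad\nm{\delta_t}+\Big\lVert\frac{\partial\delta_t}{\partial\mathsf u_0}\Big\rVert\le\frac K\phi,\qquad\Big\lVert\frac{\partial\delta_t}{\partial\omega_s}\Big\rVert\le\frac K{\phi^2},
\end{align}
and hence
\begin{align}\label{eq:b2}
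\rho_{t+1,s}=(I_q-\eta\E H_t)\rho_{t,s}+O(\phi^{-1}),\qquad\Theta_{t+1}=(I_q-\eta\E H_t)\Theta_t+O(\phi^{-1}).
\end{align}
Bessel's inequality gives $\nm{\E\,\mathsf g_t\xi_0^\top}\le1$, and (S2) gives $\E\,\mathsf f_{<t}\mathsf f_{<t}^\top=\phi^{-1}I$. Therefore
\begin{align}\label{eq:b3}
\nm{N_t}^2=\phi\,\E\nm{\delta_t}^2\le K/\phi,\qquad\E\nm{\mathsf U_t-\mathsf u_0}^2+\E\nm{\mathsf u_t-\mathsf u_0}^2\le K.
\end{align}

Let $v\equiv\nabla h(\mathsf u_0)-\bar\sigma a$. Then $\nm v\le2$. The entries of $v$ are independent and centered with variance $\vartheta/q$, where $\vartheta\equiv\mathrm{Var}\,\sigma'(\N(0,1))\in(0,1]$. For every $u\in\R^q$ and every $\theta$ independent of $\mathsf u_0$,
\begin{align}\label{eq:v}
\nm{\nabla h(u)-\bar\sigma a-v}\le\frac{\nm{u-\mathsf u_0}}{\sqrt q},\qquad\E(v^\top\theta)^2\le\frac{\E\nm\theta^2}q,\qquad\E\big|\nm v^2-\vartheta\big|\le\frac K{\sqrt q}.
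\end{align}
Finally, $h(\mathsf u_0)$ has mean $0$ and variance at most $1$, and
\begin{align}\label{eq:sign}
-\mathsf y\ell_s'>0\ \text{ for all }s,\qquad-\mathsf y\ell_0'\ge(1+e^{|h(\mathsf u_0)|})^{-1}.
\end{align}
So $-\mathsf y\ell_0'$ is bounded away from $0$ in probability, uniformly in $(q,\phi)$.

\subsection{Proof of Theorem \ref{thm:sep}(1)}
The first claim follows from Theorem \ref{thm:half}. Let $q/\phi\to\infty$. By Corollary \ref{cor:gd} with $S=\{0,T\}$, it suffices to distinguish $(\xi_0,\mathsf U_T,\mathsf y)$ from $(\xi_0,\mathsf u_T,\mathsf y)$. Use the statistic
\[
\mathsf S(u)\equiv\phi\,\mathsf y\,v^\top(u-D_T\xi_0).
\]
By \eqref{eq:b3} and \eqref{eq:v}, $\E\,\mathsf S(\mathsf U_T)^2=\phi^2\,\E(v^\top N_T\mathsf Z)^2\le K\phi/q$. By \eqref{eq:b1}, $\E\nm{(\rho_{T,s}-I_q)^\top v}^2\le K/q$. By \eqref{eq:b3} and \eqref{eq:v}, $v^\top\nabla h(\mathsf u_s)=\vartheta+O_P(q^{-1/2})$. Hence
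\[
\mathsf S(\mathsf u_T)=\mathsf S(\mathsf U_T)-\eta\,\mathsf y\sum_{s<T}v^\top\rho_{T,s}\mathsf g_s=\eta\vartheta\sum_{s<T}(-\mathsf y\ell_s')+o_P(1).
\]
By \eqref{eq:sign}, both errors of the test $\mathbf 1\{\mathsf S>(\phi/q)^{1/4}\}$ tend to $0$.\qed

\subsection{Proof of Theorem \ref{thm:sep}(2) and (3)}
Take any sequence $(q,\phi)$ with $\phi\to\infty$. Along subsequences with bounded $q$, both advantages are at most $\Adv^{\rm wb}\to0$. So we may assume that $q\to\infty$ as well.

By \eqref{eq:b3} and \eqref{eq:v}, $\E|\theta^\top(\nabla h(\mathsf u_t)-\bar\sigma a)|^2\le K/q$ for each deterministic unit vector $\theta$. Hence $\nm{\E H_t-\lambda_taa^\top}_{\op}\le K/\sqrt q$, where $\lambda_t\equiv\bar\sigma^2\E\ell_t''\in[0,1/4]$. By \eqref{eq:b2}, in operator norm,
\begin{align}\label{eq:prod}
\rho_{T,s}=\prod_{s<t<T}(I_q-\eta\lambda_taa^\top)+o(1),\qquad\Theta_T=\prod_{t<T}(I_q-\eta\lambda_taa^\top)+o(1).
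\end{align}

\noindent(\textbf{Step 1}). We show that
\begin{align}\label{eq:bb}
\Adv^{\rm bb}=\TV\big(\mathcal L(\xi_0,\mathsf y,h(\mathsf U_T)),\,\mathcal L(\xi_0,\mathsf y,h(\mathsf u_T))\big).
\end{align}
Condition on the seeds, and let $O$ be an orthogonal matrix fixing the columns of $\mu_\ast$ and $W_0$. The map $(X_i,B_t,x)\mapsto(OX_i,OB_t,Ox)$ preserves the joint law under both hypotheses. It sends $W_t$ to $OW_t$, and leaves the labels and the prediction unchanged. Hence
\[
\big(s,\ \mu_\ast^\top x,\ W_0^\top x,\ y,\ h(W_T^\top x),\ \nm x^2\big)
\]
is sufficient for the black-box attacker. By Theorem \ref{thm:tv} we may compute its law under $\widetilde P^\#$. There it equals $(s,\xi_0,y,h(M_T\xi),\nm x^2)$, with $(\xi,y)\sim\nu_\#$ independent of $s$, and
\[
\nm x^2=\xi^\top\hat Q^{-1}\xi+\nm{\Pi^\perp\tilde x}^2.
\]
The last term is chi-squared with $n-d$ degrees of freedom, independently of $(\T,\xi,y)$. A shift of size $O_P(1)$ changes that law by $o(1)$ in total variation as $n\to\infty$. This proves \eqref{eq:bb}.

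\smallskip
\noindent(\textbf{Step 2}). We show that $\varrho\equiv\nm{N_T^\top a}\ge\phi^{-1/2}/K$ eventually. By \eqref{eq:prod}, $a^\top\rho_{T,s}=\pi_sa^\top+o(1)$ with $\pi_s\ge(3/4)^T$. Also $a^\top\mathsf g_s-\bar\sigma\ell_s'\to0$ in $L^2$. Thus
\[
\phi\,a^\top\delta_T+\eta\bar\sigma\sum_{s<T}\pi_s\ell_s'\to0\quad\text{in }L^2.
\]
By \eqref{eq:sign}, the $L^2$ norm of the sum is bounded away from $0$. The claim follows from $\varrho^2=\phi\,\E(a^\top\delta_T)^2$.

\smallskip
\noindent(\textbf{Step 3}). We prove (2). Let $\theta\equiv N_T^\top a/\varrho$, and write $\mathsf Z=\mathsf Z^\perp+\tau\theta$ with $\tau\sim\N(0,1)$ independent of $\mathsf Z^\perp$. Condition on $(\xi_0,\mathsf y,\mathsf Z^\perp)$, and regard $F_0\equiv h(\mathsf U_T)$ and $F_1\equiv h(\mathsf u_T)$ as $C^1$ functions of $\tau$.

By \eqref{eq:b1}, $|F_1-F_0|\le K/\phi=o(\varrho)$. By \eqref{eq:b3}, $\nm{\partial_\tau\mathsf U_t}\le K\phi^{-1/2}$, and then \eqref{eq:ddelta} gives $\nm{\partial_\tau\delta_T}\le K\phi^{-3/2}$. Since $a^\top N_T\theta=\varrho$, \eqref{eq:v} yields for $\#\in\{0,1\}$
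\[
|F_\#'(\tau)-\bar\sigma\varrho|\le|v^\top N_T\theta|+\frac{K\big(1+|\tau|+\nm{\mathsf U_T|_{\tau=0}-\mathsf u_0}\big)}{\sqrt{q\phi}}+\frac K{\phi^{3/2}}.
\]
The first term is $O_P((q\phi)^{-1/2})$ by \eqref{eq:v}, and the norm in the second term is $O_P(1)$. By Step 2, the right side is $o_P(\varrho)$, uniformly over bounded $\tau$.

So both maps $\tau\mapsto(F_\#(\tau)-F_0(0))/(\bar\sigma\varrho)$ converge to the identity in $C^1$ on compact sets, in probability. By a change of variables on compact sets and Scheff\'e's lemma, their images of $\N(0,1)$ converge to $\N(0,1)$ in total variation. The normalization is the same for $F_0$ and $F_1$. Hence the distance between their conditional laws tends to $0$ in probability, and \eqref{eq:bb} tends to $0$.

\smallskip
\noindent(\textbf{Step 4}). We prove (3). By Corollary \ref{cor:gd}, $\Adv^{\rm sec}$ is the distance between the laws of $(\mathsf z,\mathsf y,\mathsf U_T)$ and $(\mathsf z,\mathsf y,\mathsf u_T)$. Condition on $(\mathsf z,\mathsf y,\mathsf Z)$. By \eqref{eq:prod}, eventually $\nm{\Theta_T^{-1}}_{\op}\le K$. The vectors $\mathsf U_T$ and $\mathsf u_T$ are the images under one affine map of $\mathsf u_0$ and $\mathsf u_0+\psi(\mathsf u_0)$, where $\psi\equiv\Theta_T^{-1}\delta_T$.

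By \eqref{eq:b1}, $\nm\psi+\nm{\nabla\psi}\le K/\phi$. So $\mathrm{id}+\psi$ is a diffeomorphism for large $\phi$. A change of variables and Gaussian integration by parts give
\[
\KL\big(\mathcal L(\mathsf u_0+\psi(\mathsf u_0))\,\|\,\N(0,I_q)\big)=\E\Big[\tfrac12\nm\psi^2+\tr\nabla\psi-\log\det(I_q+\nabla\psi)\Big]\le\frac K{\phi^2}.
\]
Here we used $|\tr J-\log\det(I+J)|\le\nm J^2$ for $\nm J\le1/2$. Pinsker's inequality completes the proof.\qed

\section{Remaining proofs}\label{sec:pf-rest}

\subsection{Proof of Proposition \ref{prop:nondeg}}
(1). We may assume $\kappa=0$. Let $t$ be the first index for which $C_{t+1}$ is singular. Then for some $\theta\ne0$, the variable $\theta^\top\mathsf g_t$ is almost surely a linear function of $\mathsf g_{<t}$, and so a function of $(\mathsf u_{<t},\mathsf y)$.

Given $(\mathsf u_{<t},\mathsf y)$, the vector $\mathsf u_t$ has an everywhere positive density. Indeed, $\mathsf u_0\sim\N(0,I_q)$ is independent of $\mathsf y$. For $t\ge1$, $\mathsf u_t$ is a function of $(\xi_{t-1},\mathsf y)$ plus the independent term $-\eta_{t-1}\phi^{-1}\Lambda_{t-1}\mathsf Z_{t-1}$.

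Hence for some $y$ the continuous map $u\mapsto\theta^\top\nabla_u\ell(h(u;\mathsf V_t),y)$ is constant. For each $u$, the function $\tau\mapsto\ell(h(u+\tau\theta;\mathsf V_t),y)$ is then affine and non-negative, and so constant. Since $\ell(\cdot,y)$ is non-constant on every interval, $h(u+\tau\theta;\mathsf V_t)$ is constant in $\tau$. Thus $\theta$ is orthogonal to all gradients of $h(\cdot;\mathsf V_t)$, a contradiction.

\smallskip
\noindent(2). Let $h_0(u)=\sum_ja_j\sigma(u_j)$, with all $a_j\ne0$ and $\sigma$ non-affine. If $\sum_j\theta_ja_j\sigma'(u_j)\equiv0$, then each summand is constant, so $\theta=0$. Thus the gradients of $h_0$ span $\R^q$. This also verifies (A4) under Assumption \ref{as:B}.

For a deeper network, pass $h_0$ through a single neuron in each later layer. This gives $h=\varphi\circ h_0$ with $\varphi$ analytic and non-constant. The analytic function $\varphi'\circ h_0$ is non-zero on a dense set, so the gradients of $h$ again span $\R^q$.

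Hence there are points $u^1,\dots,u^q$ for which the analytic function $V\mapsto\det[\nabla_uh(u^j;V)]_{j\in[q]}$ is not identically zero. It is non-zero at almost every $V_0$. If it is non-zero at $\mathsf V_t$, then it has countably many zeros on the line $\eta'\mapsto\mathsf V_t-\eta'\,\E\,\mathfrak T(\mathsf u_t,\mathsf y;\mathsf V_t)$. The claim follows by induction, using (1) at each step.\qed

\appendix

\section{Common notation}\label{sec:notation}
We write $[n]=\{1,\dots,n\}$. The symbol $\nm\cdot$ is the Euclidean norm of a vector and the Frobenius norm of a matrix, $\ip\cdot\cdot$ is the associated inner product, and $\nm\cdot_{\op}$ is the operator norm. The $j$-th row of a matrix $b_t$, viewed as a column vector, is $b_{t;j}$. Subscripts $<t$ and $\le t$ stack vectors vertically and matrices horizontally, starting from index $0$. For a projection $\Pi$ we put $\Pi^\perp=I-\Pi$.

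The density of $\N(0,Q)$ is $\gamma_Q$, and $\Phi$ is the standard normal distribution function. The law of a random element is $\mathcal L(\cdot)$. We use $\TV(P,Q)=\sup_{\mathcal A}|P(\mathcal A)-Q(\mathcal A)|$, so Pinsker's inequality reads $\TV\le\sqrt{\KL/2}$.

\end{document}
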